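\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\LnS}{\textsf{L\&S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lam}{\Lambda_{K,N}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Player Bandits:\\ The Leading Constant in the Adversarial Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ players who repeatedly choose among $N$ arms with adversarial losses. The players have no communication channel and no shared randomness, and colliding players observe the collision and pay a unit loss. Previous work determined the exponent of the horizon $T$ in the regret. We address the coefficient. Our algorithm has regret at most $(1+o(1))\,N f(K/N)\sqrt T$, where $f$ is an explicit solution of $4xf(x)f''(x)=-1$. Against oblivious adversaries, this coefficient has the optimal order for every $K<N$ and is asymptotically exact as $K/N\to1$. The same bound holds when the adversary reacts to the players' actions with a delay $D\gg\sqrt T\log^2T$. If also $D\ll T$, the coefficient is asymptotically exact for all $K$ as $N\to\infty$, and even a central controller cannot improve it. The requirement on the delay is tight up to logarithmic factors.
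\end{abstract}

\section{Introduction}
In the adversarial Multi-Armed Bandit (MAB) problem, a learner competes with the best fixed arm without any statistical assumption on the losses \citep{auer}. The Multi-player version models radios that share a set of channels. Each of $K$ players picks one of $N$ arms, players who pick the same arm collide, and the players cannot talk to each other.

\citet{alk} gave an algorithm for this problem with regret $\tilde O(K^{4/3}N^{2/3}T^{2/3})$ against oblivious adversaries. The best bound we know of for general $K$ is $O(K^{3/2}\sqrt{NT}\log^2T)$, due to \citet{gan}. It exceeds the regret of a central controller by a factor of order at least $K\log^2T$. One might expect a constant factor to be unavoidable, since the known $\sqrt T$-regret methods budget for about $\sqrt T$ rounds of coordination, each of which is costly.

We show how to coordinate at no first-order cost, and we compute the resulting coefficient. Let $\Lam=Nf(K/N)$, where $f$ is defined in Eq.~\eqref{eq:f}. Then $\Lam\le\sqrt{KN}$, and
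\[
\Lam\sim\sqrt{KN}\quad\text{as }\tfrac KN\to0,\qquad\qquad
\Lam\sim(N-K)\sqrt{\tfrac12\log\tfrac N{N-K}}\quad\text{as }\tfrac KN\to1 .
\]
In the setting of \citet{alk}, for any $\eps\in(0,1]$, our algorithm guarantees
\[
\E[R_T]\le(1+\eps)\Lam\sqrt T+O\big(\eps^{-3}K^3N^4\log^3T\big).
\]
This improves the earlier bounds once $T$ exceeds a polynomial in $N$. For $K=N-1$, for example, the coefficient of $\sqrt T$ drops from $O(N^2\log^2T)$ to about $\sqrt{(\log N)/2}$.

The full statement (Theorem~\ref{thm:main}) also covers adversaries who see the players' actions with a delay of $D$ rounds, at an extra cost of $O(K(T/D)\log^2T)$. We complement it with three lower bounds (Theorem~\ref{thm:lower}).
\begin{itemize}
\item Against oblivious adversaries, $\Lam$ is optimal up to a universal factor for all $K<N$, and up to a factor $1+o(1)$ as $K/N\to1$.
\item If $\sqrt T\log^2T\ll D\ll T$, then $\Lam$ is optimal up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $K$, even among centralized algorithms.
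\item For fixed $2\le K<N$, the minimax regret is $\tilde\Theta(\sqrt T+T/D)$ for every $D$.
\end{itemize}

Our main technique is to \emph{linearize} a centralized learner between occasional meetings of the players. A linear update is a sum of one term per player, and each player can apply her own term without telling anyone and without colliding. We make these updates slightly too large. Whenever the estimates have moved far enough to require a meeting, the overshoot has earned enough, in expectation, to pay for both the linearization error and the meeting.

\paragraph{Related Work}
The adversarial problem was posed by \citet{rss}; see \citet{survey} for a survey. \citet{blps} obtained regret $\tilde O(N^2\sqrt T)$ for two players. They also showed that, without shared randomness, a fully adaptive adversary can force linear regret. Our $T/D$ lower bound extends their argument. Both they and \citet{gan} let all players but one switch arms rarely, whereas all of our players are reassigned in every round. Gan's bound needs no collision information and holds for all horizons, and we do not improve it in those respects.

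For a central controller and large $T$, the minimax regret has order $\sqrt{KNT}$ when $K\le N/2$ \citep{abl,toprank}, and order $(N-K)\sqrt{T\log(N/(N-K))}$ otherwise \citep{zlw}. The explicit bound of \citet{abl} is $2\sqrt{2KNT}$. For $K=1$, \citet{zl} obtain $\sqrt{2NT}+O(N)$ using centered loss estimates, which we also use.

Several other ingredients are borrowed. We stabilize the learner with a logarithmic barrier as in \citet{bcl}, and send bits through collisions as in \citet{sic}. Synchronization triggered by local drift is common in distributed learning \citep{kamp}, and \citet{kp} showed that a learner can cheaply profit from trends. We remove shared randomness by the method of \citet{newman}, as do \citet{blps} and \citet{gan}. Our sharp lower bound controls a posterior martingale in the manner of \citet{mz}, in whose repeated games the equation $ff''=-1$ plays a similar role.

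\section{Background and Setting}

\subsection{Background}
Let $\M$ be the family of $K$-element subsets of $[N]$. Following \citet{alk}, a \emph{metaplayer} is a single learner who picks a set in $\M$ in each round, and pays and observes the losses of its $K$ arms. The inclusion probabilities of a random set in $\M$ form a point of
\[
\cP=\Big\{x\in[0,1]^N:\ \textstyle\sum_ix_i=K\Big\}.
\]
Conversely, every $x\in\cP$ is realized by \emph{systematic sampling} \citep{madow}. Tile $[0,K)$ by half-open intervals of lengths $x_1,\dots,x_N$ in any order, draw $U$ uniformly from $[0,1)$, and select the arms whose intervals meet $U+\mathbb Z$.

For $x\in(0,1)$, define $\phi(x)\in(0,1)$ and $f(x)$ by
\begin{equation}\label{eq:f}
\int_0^{\phi(x)}\frac{2\,dv}{\sqrt{v^2-1-2\log v}}=\log\frac1x,\qquad f(x)=\sqrt x\,\phi(x).
\end{equation}
Put $f(0)=f(1)=0$ and $\Lam=Nf(K/N)$. The following facts are proved in Appendix~\ref{app:f}.

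\begin{lemma}\label{lem:f}
The function $f$ is well defined, continuous on $[0,1]$, and smooth on $(0,1)$. Moreover:
\begin{enumerate}
\item[(a)] $f''(x)=-1/(4xf(x))$, so $f$ is concave.
\item[(b)] $f(x)\le\sqrt x$, and as $z\to0$ we have $f(z)\sim\sqrt z$ and $f(1-z)\sim z\sqrt{\frac12\log(1/z)}$.
\item[(c)] If $\delta\le1$ and $|x'-x|\le\delta\min(x,1-x)$, then $|f(x')-f(x)|\le\delta f(x)$.
\end{enumerate}
\end{lemma}

\subsection{K-Player MAB Setting}
We use the model of \citet{alk}. The players know $K<N<T$, start together, and have independent private randomness. In round $t\in[T]$ the adversary chooses $l^t\in[0,1]^N$, and simultaneously each player picks an arm or stays quiet. A player who is alone on arm $i$ pays and observes $l^t_i$. A player who shares an arm pays $1$ and learns that she collided. A quiet player pays $1$.

For $I\in\M$, let $R_T(I)$ be the total loss of the players minus $\sum_t\sum_{i\in I}l_i^t$. We measure performance by the pseudo-regret
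\[
\bar R_T=\max_{I\in\M}\E[R_T(I)],
\]
which we simply call regret. For a fixed loss sequence, this is the quantity $\E[R_T]$ of \citet{alk}.

\paragraph{Adversary}
The adversary knows the players' strategies. It has \emph{delay} $D\in[T]$ if $l^t$ is a function of its own randomness and of the actions of all players in rounds $1,\dots,t-D$. Thus $D=T$ is the oblivious case and $D=1$ is the fully adaptive case. The players know $D$.

\paragraph{Binary losses}
For upper bounds we may assume $l_i^t\in\{0,1\}$. Indeed, a player can replace each observed loss by a Bernoulli variable with that mean. No two players observe the same arm in the same round, so this is equivalent to the adversary rounding all losses independently. Rounding changes neither the delay nor $\E[R_T(I)]$. We work with the centered \emph{gains} $g_i^t=\frac12-l_i^t\in\{-\frac12,\frac12\}$.

\section{Idealized Setting with Meetings}\label{sec:ideal}
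In this section the players have distinct ranks $1,\dots,K$ and fresh common randomness in every round. They play in \emph{blocks}. A block ends as soon as one player requests it, and is followed by a \emph{meeting} in which the players pool their data from the block.

A meeting takes a random number of rounds, during which play is arbitrary. We assume that its expected length, given everything before it, is at most a number $L\ge N$. We also assume that whether a round belongs to a block is determined by the earlier rounds. The adversary may see everything that happened in earlier rounds, but not the random draws of the current round.

Fix $\delta\in(0,\frac1{20}]$ and set
\[
\kappa=1+15\delta,\qquad\theta=\frac{KL}\delta,\qquad\lambda=\frac{64K^2N^2\theta}{\delta^2}.
\]

\paragraph{The anchor}
Write $F(x)=\sum_if(x_i)$, and define the potential
\begin{equation}\label{eq:Phi}
\Phi(G,a)=\max_{x\in\cP}\Big\{\ip xG+aF(x)+\lambda\sum_i\log\big(x_i(1-x_i)\big)\Big\}.
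\end{equation}
At the start of a block, all players know a vector $G$ of estimated cumulative gains and the number $m$ of rounds in earlier blocks. They set $a=\sqrt{\kappa(T+1-m)}$ and compute the unique maximizer $x\in(0,1)^N$ in \eqref{eq:Phi}, which we call the anchor. They also compute
\[
w_i=\min(x_i,1-x_i),\qquad V=\frac{F(x)}a,\qquad
\frac1{h_i}=\frac a{4x_if(x_i)}+\frac\lambda{x_i^2}+\frac\lambda{(1-x_i)^2}.
\]
By Lemma~\ref{lem:f}(a), $-1/h_i$ is the second derivative of the objective in coordinate $i$. Define a matrix and a seminorm by
\[
H=\mathrm{diag}(h)-\frac{hh^\top}{\sum_ih_i},\qquad
\|y\|^2=y^\top Hy=\min_{c\in\mathbb R}\sum_ih_i(y_i-c)^2 .
\]
We have $(Hy)_i=h_i(y_i-c)$ for the minimizing $c$. Therefore
\begin{equation}\label{eq:h}
\sum_i(Hy)_i=0,\qquad|(Hy)_i|\le\sqrt{h_i}\,\|y\|,\qquad
h_i\le\min\Big\{\frac{w_i^2}\lambda,\ \frac{4x_if(x_i)}a\Big\}.
\end{equation}
These quantities stay fixed throughout the block.

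\paragraph{Learning and steering}
Most rounds are \emph{learning} rounds, which produce gain estimates. In the remaining \emph{steering} rounds, one player chooses between two arms that nobody else uses.

Let $o$ be the first arm maximizing $w_o$. For $i\ne o$, let $s_i=2\delta w_i/N$, and put $s=\sum_{i\ne o}s_i\le\delta$. Define a random set $S_i$ of $K-1$ arms as follows: apply systematic sampling to $x$ with $i$ and $o$ placed first, condition on exactly one of these two being selected, and delete that one. Let $u^i_j=\Pr[j\in S_i]$ for $j\notin\{i,o\}$, and $u^i_i=u^i_o=\frac12$. Finally, put
\[
z=x-\sum_{i\ne o}s_iu^i .
\]
Algorithm~\ref{alg} describes the play. In it, $e_j$ is the $j$th unit vector, and $\Delta^k$ is known only to player $k$. We write $\Delta=\sum_k\Delta^k$.

\begin{algorithm}[tb]
\caption{Learn \& Steer (\LnS). All draws are common, except the steering player's coin.}\label{alg}
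\begin{algorithmic}[1]
\State $G\gets0$, $m\gets0$
\For{each block}
\State Compute $a,x,V,H,o,(s_i),z$. Set $n\gets0$ and $\Delta^k\gets0$ for all $k$
\While{$nV<\theta$ and $\|\Delta^k\|^2<\theta$ for all $k$}
\State Draw a type: ``learn'' with probability $1-s$, ``steer $i$'' with probability $s_i$
\If{the type is ``learn''}
\State Sample $K$ arms with inclusion probabilities $z/(1-s)$
\State Assign them to the players by a uniformly random bijection
\State Each player $k$ plays her arm $j$ and adds $(g_j^t/z_j)e_j$ to $\Delta^k$
\Else
\State Draw $S_i$ and a uniform player $k$. The other players occupy $S_i$ in rank order
\State Player $k$ computes $v^k=(1+5\delta)H\Delta^k$
\State She plays $i$ with probability $\frac12+Kv_i^k/s_i$, and $o$ otherwise
\EndIf
\State $n\gets n+1$
\EndWhile
\State Meeting: $G\gets G+\sum_k\Delta^k$, $m\gets m+n$
\EndFor
\end{algorithmic}
\end{algorithm}

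The first lemma shows that the team responds to the pooled estimate $\Delta$, although no player knows it.

\begin{lemma}\label{lem:sampling}
Algorithm~\ref{alg} is well defined, causes no collisions within blocks, and has $z_j\ge(1-\delta)x_j$ for all $j$. In each round of a block, given the past, the set of played arms has inclusion probabilities $x+(1+5\delta)H\Delta$.
\end{lemma}

\begin{proof}
The event on which we condition to define $S_i$ has probability $\min(x_i+x_o,\,2-x_i-x_o)\ge2w_i$. Hence, for $j\notin\{i,o\}$,
\[
2w_iu_j^i\le x_j\qquad\text{and}\qquad2w_i(1-u_j^i)\le1-x_j .
\]
These inequalities also hold for $j\in\{i,o\}$, since $w_i\le w_o$. Multiplying by $\delta/N$ and summing over $i$ gives
\[
z_j\ge(1-\delta)x_j,\qquad1-s-z_j=1-x_j-\sum_{i\ne o}s_i(1-u_j^i)\ge0 .
\]
Since $\sum_jz_j=(1-s)K$, we have $z/(1-s)\in\cP$.

While the block continues, \eqref{eq:h} gives $|v_i^k|\le2w_i\sqrt{\theta/\lambda}=s_i/(8K)$, so the steering probability lies in $[0,1]$. The played arms are distinct by construction. Their inclusion probabilities are
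\[
z+\sum_{i\ne o}s_i\Big(u^i+\frac1K\sum_k\frac{Kv_i^k}{s_i}(e_i-e_o)\Big)=x+\sum_kv^k,
\]
because the coordinates of each $v^k$ sum to zero.
\end{proof}

The next lemma bounds the regret, including that of the meetings. Note that $L$ does not enter the leading term.

\begin{lemma}\label{lem:ideal}
In an idealized game of at most $T$ rounds, the regret of Algorithm~\ref{alg} is at most
\[
\Lam\sqrt{\kappa(T+1)}+2\lambda N\log(NT)+K .
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we consider one block and condition on everything before it. Let $n,\Delta^k,\Delta$ denote the final values, whether the block is ended by the stopping rule or by the end of the game. Let $\hat g^{t,k}$ be the increment of $\Delta^k$ in round $t$, and let $\hat g^t=\sum_k\hat g^{t,k}$.

Player $k$ records arm $j$ with probability $z_j/K$. So, given the past and $g^t$,
\begin{equation}\label{eq:moments}
\E[\hat g^{t,k}]=\frac{g^t}K,\qquad
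\max\Big\{\E\|\hat g^t\|^2,\ \E\sum_k\|\hat g^{t,k}\|^2\Big\}\le\sum_j\frac{h_j}{4z_j}\le\frac V{1-\delta}.
\end{equation}
Also $\|\hat g^{t,k}\|^2\le\max_jh_j/(4z_j^2)\le1$ and $V\le N\le\theta$. The stopping rule therefore ensures
\begin{equation}\label{eq:size}
\|\Delta\|\le2K\sqrt\theta,\qquad nV\le2\theta .
\end{equation}

\emph{Step 1: the potential.}
Let $a'=\sqrt{a^2-\kappa n}$ be the next value of $a$. Since $a-a'=\kappa n/(a+a')$,
\begin{equation}\label{eq:a}
\tfrac12\kappa nV\le(a-a')F(x)\le\kappa nV\le4\theta .
\end{equation}
For $x+d\in\cP$, let $J(d)$ be the value at $x+d$, minus the value at $x$, of the objective defining $\Phi(G+\Delta,a')$. Then $J$ is concave, $J(0)=0$, and
\[
\Phi(G+\Delta,a')-\Phi(G,a)=\ip x\Delta-(a-a')F(x)+\max_dJ(d).
\]
Put $|d|_*^2=\sum_id_i^2/h_i$ and $r=\delta\sqrt\lambda=8KN\sqrt\theta$. Suppose $\sum_id_i=0$ and $|d|_*\le r$. Then $|d_i|\le\delta w_i$ by \eqref{eq:h}, and we have three estimates.
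\begin{itemize}
\item The old objective has zero derivative at $x$ in direction $d$. By Lemma~\ref{lem:f}(a,c), its second derivative in coordinate $i$ is at most $-1/((1+\delta)^2h_i)$ on the segment from $x$ to $x+d$.
\item By Lemma~\ref{lem:f}(c), $F(x+d)\ge(1-\delta)F(x)$.
\item By Cauchy--Schwarz and $\sum_id_i=0$, we have $\ip d\Delta\le|d|_*\|\Delta\|$.
\end{itemize}
Together they give
\[
J(d)\le|d|_*\|\Delta\|-\frac{|d|_*^2}{2(1+\delta)^2}+\delta(a-a')F(x).
\]
We have $\|\Delta\|\le r/8$ by \eqref{eq:size}, and $\theta\le r^2/256$. With \eqref{eq:a}, this makes the right side negative when $|d|_*=r$. By concavity, $J$ attains its maximum in $\{|d|_*\le r\}$. Maximizing the right side over $|d|_*$, and using $(1+\delta)^2\le1+3\delta$ and $(1-\delta)\kappa\ge1+13\delta$, we obtain
\begin{equation}\label{eq:step1}
\Phi(G+\Delta,a')-\Phi(G,a)\le\ip x\Delta+\frac{1+3\delta}2\|\Delta\|^2-\frac{1+13\delta}2\,nV .
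\end{equation}

\emph{Step 2: the gain.}
Let $\Gamma$ be the total centered gain of the players in the block. Lemma~\ref{lem:sampling} and the unbiasedness of $\hat g^t$ give, with sums over the rounds of the block,
\begin{align}
\E[\Gamma]&=\E\sum_t\Big\langle x+(1+5\delta)H\sum_{\tau<t}\hat g^\tau,\ \hat g^t\Big\rangle\notag\\
&=\E\Big[\ip x\Delta+\frac{1+5\delta}2\Big(\|\Delta\|^2-\sum_t\|\hat g^t\|^2\Big)\Big]\notag\\
&\ge\E\Big[\ip x\Delta+\frac{1+5\delta}2\|\Delta\|^2-\frac{1+7\delta}2\,nV\Big].\label{eq:step2}
\end{align}
The last line uses \eqref{eq:moments} and $(1+5\delta)/(1-\delta)\le1+7\delta$. Comparing \eqref{eq:step1} with \eqref{eq:step2} leaves a surplus:
\begin{equation}\label{eq:surplus}
\E[\Gamma]\ge\E\big[\Phi(G+\Delta,a')-\Phi(G,a)\big]+\delta\,\E\big[\|\Delta\|^2+3nV\big].
\end{equation}

\emph{Step 3: the surplus pays for the meeting.}
A meeting can be triggered by a single $\Delta^k$, whereas the surplus involves their sum. The random assignment of arms connects the two. By \eqref{eq:moments}, the vectors $\hat g^{t,k}-\hat g^t/K$ are martingale differences, and $n$ is a bounded stopping time. Hence
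\begin{align*}
\E\sum_k\|\Delta^k\|^2&=\frac{\E\|\Delta\|^2}K+\E\sum_k\Big\|\Delta^k-\frac\Delta K\Big\|^2\\
&=\frac{\E\|\Delta\|^2}K+\E\sum_t\sum_k\Big\|\hat g^{t,k}-\frac{\hat g^t}K\Big\|^2\ \le\ \E\big[\|\Delta\|^2+2nV\big].
\end{align*}
Here we used $\sum_k\|\hat g^{t,k}-\hat g^t/K\|^2\le\sum_k\|\hat g^{t,k}\|^2$ and \eqref{eq:moments}. If a meeting follows the block, then $nV+\sum_k\|\Delta^k\|^2\ge\theta$. So the last term of \eqref{eq:surplus} is at least
\[
\delta\theta\Pr[\text{meeting}]=KL\Pr[\text{meeting}].
\]
A round has regret at most $K$, so this covers the expected regret of the meeting.

\emph{Step 4: summing over blocks.}
Fix $I\in\M$. Let $\mathcal T$ be the set of rounds that belong to blocks, and let $G^{\rm end},a^{\rm end}$ be the values after including the last block. Summing \eqref{eq:surplus} and using Step~3,
\[
\E[R_T(I)]\le\E\sum_{t\in\mathcal T}\ip{\mathbf 1_I}{g^t}-\E\,\Phi(G^{\rm end},a^{\rm end})+\Phi\big(0,\sqrt{\kappa(T+1)}\big).
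\]
The last term is at most $\Lam\sqrt{\kappa(T+1)}$, since $f$ is concave and the barrier is negative. Let $x^*=(1-\frac1T)\mathbf 1_I+\frac K{NT}\mathbf 1\in\cP$. Both $x_i^*$ and $1-x_i^*$ are at least $1/(NT)$, so
\[
\Phi(G^{\rm end},a^{\rm end})\ge\ip{x^*}{G^{\rm end}}-2\lambda N\log(NT).
\]
Finally, $\E[G^{\rm end}]=\E\sum_{t\in\mathcal T}g^t$ and $\ip{\mathbf 1_I-x^*}{g^t}\le K/T$. The lemma follows.
\end{proof}

\section{Multi-Player MABs without Communication or Shared Randomness}
We now implement the three resources used in Section~\ref{sec:ideal}: ranks, meetings, and common randomness.

\paragraph{Ranking}
We use the Musical Chairs procedure of \citet{rss}, as analyzed by \citet[Algorithm~4 and Appendix~A.2]{alk}. Using only collision feedback, it gives the players distinct ranks in $[K]$ within $T_R=\lceil eK\log T\rceil$ rounds, except with probability at most $K/T$.

\paragraph{Messages}
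To receive a bit in an agreed round, player $k$ plays arm $k$. The sender plays arm $k$ to send $1$ and stays quiet to send $0$. Disjoint pairs can do this in parallel while everyone else is quiet. By repeated pairing, the players can compute a sum or a minimum at player~1 in $\lceil\log_2K\rceil$ stages. Reversing the stages gives a broadcast.

\paragraph{Calling a meeting}
Polling the players regularly would be too costly. Instead we use the fact that blocks are free of collisions, so any collision can serve as an alarm.

Starting from the beginning of each block, cut time into \emph{frames}, each of which ends with its $K$th learning round. The frames are common knowledge. Player $k$ becomes \emph{triggered} after the first round at which $nV\ge\theta$ or $\|\Delta^k\|^2\ge\theta$. Let $\sigma$ be the earliest trigger time. The block ends at $\sigma$, although some players do not yet know this. They proceed as follows.
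\begin{enumerate}
\item Everyone continues to follow the common draws. A triggered player who has to steer uses a fair coin.
\item A player who is already triggered when a frame begins acts as a \emph{caller} in that frame instead. In its $k$th learning round, for each $k\in[K]$, she plays the arm assigned to player $k$. She is quiet in its steering rounds.
\item At the end of a frame, every player who called or collided in it starts the \emph{exchange}. The players first compute and broadcast $\sigma$, with untriggered players reporting $T$. They then compute and broadcast the integer vector $(2z_j\Delta_j)_{j\in[N]}$, using only observations up to round $\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:meeting}
With ranks and common randomness, this protocol implements Algorithm~\ref{alg} with
\[
L=3N+4N\big(\lceil\log_2T\rceil+2\big)\lceil\log_2K\rceil .
\]
\end{lemma}

\begin{proof}
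There is no collision before the first frame with a caller, which is the first frame that begins after round $\sigma$. In that frame, every non-caller $k$ collides in the $k$th learning round. So all players start the exchange together, and it gives them the exact values of $n$ and $\Delta$ at time $\sigma$.

Count all rounds from $\sigma+1$ to the end of the exchange as the meeting. At most $2K$ learning rounds of the meeting precede the exchange, and they take at most $2K/(1-\delta)\le3N$ rounds in expectation. The exchange has $4\lceil\log_2K\rceil$ stages. In each stage a message consists of at most $N$ integers in $[-T,T]$.
\end{proof}

\paragraph{Short seeds}
After the ranking, cut time into \emph{periods} of $D$ rounds. At the start of each period, player~1 draws a uniform index into a fixed public table and broadcasts it. The protocol above is suspended during the broadcast. It then resumes, and uses the indexed entry as its common randomness for the rest of the period. The adversary may know the table, but it learns the index too late to use it.

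We can now state our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $K<N<T$, $D\in[T]$ and $\eps\in(0,1]$. For a suitable table, the \LnS{} algorithm with $\delta=\eps/20$, implemented as above, satisfies
\[
\bar R_T\ \le\ (1+\eps)\,Nf(K/N)\sqrt T+\frac{CK^3N^4\log^3T}{\eps^3}+CK\,\frac TD\log^2T
\]
against every adversary with delay $D$. The last term can be omitted for oblivious adversaries. It can also be omitted for every $D\ge1$ if the players have common randomness that is hidden from the adversary until it is used.
\end{theorem}

\begin{proof}
The ranking rounds cost at most $KT_R$. A failed ranking contributes at most $(K/T)\cdot KT=K^2$. Both are absorbed in the second term, so we condition on a successful ranking.

\paragraph{Case 1: Common randomness}
By Lemmas~\ref{lem:ideal} and~\ref{lem:meeting}, the regret is at most
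\[
B:=\Lam\sqrt{\kappa(T+1)}+2\lambda N\log(NT)+K,
\]
even against an adversary who sees the entire past. We have $\Lam\sqrt{\kappa(T+1)}\le(1+\eps)\Lam\sqrt T+2N$ and $\lambda=64K^3N^2L/\delta^3=O(\eps^{-3}K^3N^3\log^2T)$. This gives the first two terms.

\paragraph{Case 2: No common randomness}
We will use a table with $Q=O(T^9)$ entries, so a broadcast takes $L_0=O(\log^2T)$ rounds. If $D\le L_0$, the claim follows from $\bar R_T\le KT$. Otherwise the broadcasts cost at most $KL_0\lceil T/D\rceil$, which is the third term. The remaining rounds form a game of fixed length at most $T$. We show that its regret is at most $B+1$.

The \emph{record} of a round of this game consists of its binary loss vector, the discrete outcome of its common draws (type, steering player and assigned arms), and the actions. The state of each player is a function of the list $\cH$ of past records. For $I\in\M$, define $W_I(\cH)$ by backward induction as the largest expected final regret against $I$ that an adversary can force from $\cH$, when the players use true common randomness from then on. We have $|W_I|\le KT$, and $W_I(\emptyset)\le B$ by Case~1.

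The common draws of a round can be generated from one uniform variable. So a string $\omega\in[0,1]^T$ suffices for a period. Fix $I$, a list $\cH$ at the start of a period, and a binary loss matrix $l$ for that period. Let $\Psi_{I,\cH,l}(\omega)$ be the expected value of $W_I$ at the end of the period when $\omega$ is used, the expectation being over the steering coins. For uniform $\omega$, the definition of $W_I$ gives $\E\,\Psi_{I,\cH,l}(\omega)\le W_I(\cH)$.

Draw $\omega_1,\dots,\omega_Q$ independently and uniformly. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:table}
\frac1Q\sum_{j=1}^Q\Psi_{I,\cH,l}(\omega_j)\le W_I(\cH)+\frac1T
\end{equation}
fails with probability at most $\exp(-Q/(2K^2T^4))$. There are at most $\exp(O(TN\log N))\le\exp(O(T^3))$ triples $(I,\cH,l)$. For a suitable $Q=O(T^9)$, therefore, \eqref{eq:table} holds for all triples with probability at least $1-1/T$. Fix such a table.

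Now condition on the adversary's randomness and on everything before a period. Since the delay is $D$, the losses of the whole period are determined, while the new index is uniform. By \eqref{eq:table}, the expectation of $W_I$ grows by at most $1/T$ in the period. There are at most $T$ periods, and at the end $W_I$ equals the regret against $I$. Its expectation is thus at most $B+1$.

For $D=T$, the third term is absorbed in the second.
\end{proof}

\subsection{Implementation}
We assume exact real arithmetic. Each block requires maximizing a separable concave function of $N$ variables under one linear constraint, and $O(N^2)$ further operations to compute $z$. Each round takes $O(N)$ operations per player. The table has polynomially many entries and does not depend on the losses. We do not construct it explicitly, but a random table works with probability at least $1-1/T$.

\section{Lower Bounds}
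Let $R^*(T,D)$ be the minimax regret of the $K$ players against adversaries with delay $D$, and let $R^{meta}(T,D)$ be that of a metaplayer. Then $R^{meta}\le R^*$. Indeed, a metaplayer can simulate the players, and complete the set of arms they use to a $K$-set by a fixed rule. She sees all that they see and pays no more. This remains true if the players have common randomness.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] There is a universal $c_0>0$ such that $\liminf_{T\to\infty}R^{meta}(T,T)/\sqrt T\ge c_0\Lam$ for all $K<N$. As $K/N\to1$, the factor $c_0$ can be replaced by $1-o(1)$.
\item[(b)] If $D_T=o(T)$, then $\liminf_{T\to\infty}R^{meta}(T,D_T)/\sqrt T\ge(1-o(1))\Lam$ as $N\to\infty$, uniformly in $1\le K<N$.
\item[(c)] If $2\le K<N$, then $R^*(T,D)\ge\lfloor T/D\rfloor/(4(K+1)^4)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:a}--\ref{app:c}. Part (a) uses standard constructions. For part (b), the adversary secretly marks each arm as good with probability $K/N$. It then biases each arm according to its mark and to the metaplayer's posterior probability that it is good. The differential equation for $f$ makes the information gained by playing an arm worth exactly its price, to first order. Each arm then contributes about $f(K/N)\sqrt T$, whatever the metaplayer does.

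Taking $\eps=T^{-1/8}$ in Theorem~\ref{thm:main} gives the following consequences.

\begin{corollary}
Let $\underline c$ and $\overline c$ be the lower and upper limits of $R^*(T,D_T)/\sqrt T$ as $T\to\infty$.
\begin{enumerate}
\item For oblivious adversaries, $c_0\Lam\le\underline c\le\overline c\le\Lam$. As $K/N\to1$, both limits are
\[
(1+o(1))(N-K)\sqrt{\tfrac12\log\tfrac N{N-K}} .
\]
\item If $\sqrt T\log^2T=o(D_T)$ and $D_T=o(T)$, then both limits are $(1+o(1))Nf(K/N)$ as $N\to\infty$, uniformly in $K$. The same holds for every $D_T=o(T)$ for a metaplayer, and for players with hidden common randomness.
\item For fixed $2\le K<N$, we have $R^*(T,D)=\tilde\Theta(\sqrt T+T/D)$, uniformly in $D\in[T]$.
\end{enumerate}
\end{corollary}

\section{Discussion and Conclusions}
We have shown that players who coordinate only through collisions can reach the coefficient $Nf(K/N)$. Asymptotically, this matches a central controller against oblivious adversaries when almost all arms are in use, and against slowly reacting adversaries for any number of players.

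Three questions remain. We have not determined the exact constant against oblivious adversaries when $K/N$ stays away from $1$, and it may be smaller than $\Lam$. Our sharp statements let $T\to\infty$ first and $N\to\infty$ second, so they do not give the constant for a fixed $N$. Finally, our additive term is a large polynomial in $K$ and $N$, and earlier bounds are better for short horizons.

\appendix
\section{Appendix}

\subsection{Properties of $f$ (Lemma~\ref{lem:f})}\label{app:f}
The function $P(v)=v^2-1-2\log v$ is positive on $(0,1)$. It satisfies $P(v)\sim2\log(1/v)$ at $0$ and $P(v)\sim2(1-v)^2$ at $1$. So the integral in \eqref{eq:f} is a smooth increasing bijection from $(0,1)$ to $(0,\infty)$, with positive derivative. Hence $\phi$ is well defined, smooth, and decreases from $1$ to $0$.

(a) Let dots denote derivatives in $\log(1/x)$. Then $\dot\phi=\frac12\sqrt{P(\phi)}$ and $\ddot\phi=P'(\phi)/8=(\phi-1/\phi)/4$. Therefore
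\[
f''(x)=x^{-3/2}\big(\ddot\phi-\phi/4\big)=-\frac1{4x^{3/2}\phi}=-\frac1{4xf(x)} .
\]

(b) The first two claims follow from $\phi\le1$ and $\phi(0+)=1$. At $x=1-z$ with $z\to0$, Eq.~\eqref{eq:f} gives $z\sim2\phi/\sqrt{2\log(1/\phi)}$. Thus $\log(1/\phi)\sim\log(1/z)$ and $\phi\sim z\sqrt{\frac12\log(1/z)}$.

(c) The points $x\pm\min(x,1-x)$ lie in $[0,1]$, where $f\ge0$. By concavity, both $f(x')$ and $f(2x-x')$ are at least $(1-\delta)f(x)$. Their sum is at most $2f(x)$, so $f(x')\le(1+\delta)f(x)$.\qed

\subsection{Oblivious adversaries (Theorem~\ref{thm:lower}(a))}\label{app:a}
It suffices to bound the average regret over a random loss sequence.

First let all losses be independent fair bits, so that every metaplayer has expected centered gain zero. Put $d=\min(K,N-K)$, and choose $d$ disjoint groups of $n=\lfloor N/d\rfloor\ge2$ arms. If $d=K$, compare with the best arm of each group. Otherwise, compare with the set of all arms except the worst of each group. By symmetry and the central limit theorem, the expected centered gain of the comparator is
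\[
\tfrac d2\big(m_n+o(1)\big)\sqrt T,
\]
where $m_n$ is the expected maximum of $n$ independent standard Gaussians. Recall that $m_n=\Omega(\sqrt{\log n})$ and $m_n\sim\sqrt{2\log n}$. With Lemma~\ref{lem:f}(b), this proves the claim for $K/N\to1$, and the claim about $c_0$ for $K>N/3$.

For $K\le N/3$ we follow \citet{auer}. Let $\rho=K/N$ and $\zeta=1/(4\sqrt{3\rho T})$, with $T$ large enough that $\zeta\le\frac14$. Given a set $A$, let the gains be independent, with mean $\zeta$ on $A$ and mean $0$ elsewhere. Let $n_i$ count the plays of arm $i$. For $|A'|=K-1$ and $i\notin A'$, Pinsker's inequality and the chain rule give
\[
\E_{A'\cup\{i\}}[n_i]\le\E_{A'}[n_i]+T\sqrt{2\zeta^2\,\E_{A'}[n_i]} .
\]
The average of $\E_{A'}[n_i]$ over $i\notin A'$ is at most $\frac32\rho T\le T/2$. By Jensen's inequality, the average of the left side is at most $3T/4$. So for uniform $A\in\M$, the expected regret against $A$ is at least $\zeta KT/4=\sqrt{KNT}/(16\sqrt3)$. Since $\Lam\le\sqrt{KN}$, the claim follows.\qed

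\subsection{The exact coefficient (Theorem~\ref{thm:lower}(b))}\label{app:b}
Fix $K,N$ and $\gamma\in(0,1)$, and put $\rho=K/N$ and $D=D_T$. Up to Eq.~\eqref{eq:Y}, $T$ is large and the constants in $O(\cdot)$ depend only on $K,N,\gamma$.

\paragraph{The adversary}
For $q\in[0,1]$ and $\alpha\in\{0,1\}$, define
\begin{gather*}
\tilde f(q)=\max\Big\{0,\ f(q)-\gamma\sqrt\rho-\frac{\gamma q}{\sqrt\rho}\Big\},\qquad
b_t=\sqrt{1+\gamma^2-\frac{t-1}T},\\
\mu_t(\alpha,q)=\frac{\tilde f(q)}{b_t\sqrt T}\Big(\frac{\alpha-q}{q(1-q)}-\frac1{2q}\Big),
\end{gather*}
with $\mu_t=0$ where $\tilde f=0$. Since $\tilde f$ vanishes near $0$ and $1$, the function $\sqrt T\mu_t(\alpha,\cdot)$ is Lipschitz, uniformly in $t$ and $T$.

Where $\tilde f(q)>0$, we have $f(q)\ge\gamma\sqrt\rho$ and $\gamma q/\sqrt\rho\le f(q)\le\sqrt q$. By Lemma~\ref{lem:f}(b), $f(q)^2/\min(q,1-q)$ is bounded by a universal constant. As $b_t\ge\gamma$, it follows that
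\begin{equation}\label{eq:M}
\tilde f\le\frac{\sqrt\rho}\gamma,\qquad|\mu_t|\le\frac M{\sqrt T},\qquad\text{where }M=\frac{C_1}{\gamma^2\sqrt\rho}
\end{equation}
and $C_1$ is universal.

The adversary draws independent marks $A_i\sim\mathrm{Bernoulli}(\rho)$, and we identify $A$ with the set $\{i:A_i=1\}$. Let $\cF_t$ be generated by the metaplayer's randomness and her observations before round $t$. Put
\[
p_{t,i}=\Pr[A_i=1\mid\cF_t],\qquad q_{t,i}=p_{\max(1,t-D+1),i}.
\]
In round $t$ the adversary draws the gains $g_i^t\in\{\pm\frac12\}$ independently, with means $\mu_t(A_i,q_{t,i})$.

The likelihood of the observations factorizes over the arms. So, given $\cF_t$, the marks are independent, and $p_{t,i}$ is obtained by Bayes' rule from the earlier plays and observed gains of arm $i$. In particular, for each value of $A$ this is an adversary with delay $D$. Let $X_{t,i}$ indicate that arm $i$ is played in round $t$, and put
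\[
Y=\sum_{t=1}^T\sum_{i=1}^N(A_i-X_{t,i})\,\mu_t(A_i,q_{t,i}).
\]
If $|A|=K$, then $\E[Y\mid A]$ is the expected regret against $A$.

\paragraph{One arm}
Fix $i$ and $t$, and write $p=p_{t,i}$, $p'=p_{t+1,i}$, $q=q_{t,i}$ and $X=X_{t,i}$. Given $\cF_t$, the mean of $g_i^t$ and its covariance with $A_i$ are
\[
\bar\mu=p\mu_t(1,q)+(1-p)\mu_t(0,q),\qquad\nu=p(1-p)\big(\mu_t(1,q)-\mu_t(0,q)\big).
\]
Bayes' rule gives $p'-p=X\nu(g_i^t-\bar\mu)/(\frac14-\bar\mu^2)$. Hence
\begin{equation}\label{eq:jump}
|p'-p|=O\Big(\frac{p(1-p)}{\sqrt T}\Big),\qquad\E[(p'-p)^2\mid\cF_t]=4X\nu^2\big(1+O(1/T)\big).
\end{equation}
As the posterior is a martingale, it follows that $\E(p-q)^2=O(D/T)$.

Let $U_t=\sqrt T\,b_tf(p_{t,i})$. By Lemma~\ref{lem:f}(a,c), $f''$ varies by a factor $1+O(T^{-1/2})$ between $p$ and $p'$. By concavity, $p(1-p)/f(p)$ is bounded, so $\nu^2/(pf(p))=O(1/T)$. Taylor's formula therefore gives
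\[
\E\big[(A_i-X)\mu_t(A_i,q)+U_{t+1}-U_t\,\big|\,\cF_t\big]=Z(q)-\frac{f(p)}{2b_t\sqrt T}+O(1/T),
\]
where
\[
Z(q)=\nu+(p-X)\bar\mu-X\sqrt T\,b_t\frac{\nu^2}{2pf(p)} .
\]
The boundedness of $p(1-p)/f(p)$ also shows that $\sqrt TZ$ is Lipschitz in $q$, uniformly in $p,X,t,T$. At $q=p$ we have $\nu=\tilde f(p)/(b_t\sqrt T)$ and $\bar\mu=-\nu/(2p)$. So, for either value of $X$,
\[
Z(p)=\frac{\tilde f(p)}{2b_t\sqrt T}\Big[1+\frac Xp\Big(1-\frac{\tilde f(p)}{f(p)}\Big)\Big]\ge\frac{\tilde f(p)}{2b_t\sqrt T}.
\]
Since $\E[p]=\rho$, we have $\E[f(p)-\tilde f(p)]\le2\gamma\sqrt\rho$. Taking expectations,
\[
\E\big[(A_i-X)\mu_t(A_i,q)+U_{t+1}-U_t\big]\ge-\frac{\gamma\sqrt\rho}{b_t\sqrt T}-O\Big(\frac{\sqrt D}T\Big).
\]
Now $\sum_t1/(2Tb_t)\le b_1-b_{T+1}\le1$ and $U_1\ge f(\rho)\sqrt T$. By Jensen's inequality, $\E[U_{T+1}]\le\gamma\sqrt{\rho T}$. Summing over $t$ and $i$ yields, for every metaplayer,
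\begin{equation}\label{eq:Y}
\E[Y]\ge\big(\Lam-3\gamma\sqrt{KN}\big)\sqrt T-O(\sqrt D).
\end{equation}
The last term is $o(\sqrt T)$.

\paragraph{The size of $A$}
It remains to deal with the possibility that $|A|\ne K$. To prove uniformity in $K$, it suffices to consider sequences with $N\to\infty$ along which $\rho$ converges and $K$ is either constant or tends to infinity. If $\rho\to1$, part (a) applies. Otherwise $\sqrt{KN}/\Lam$ is bounded along the sequence. It is then enough to obtain the coefficient in \eqref{eq:Y} up to $o(\sqrt{KN})$ for each fixed $\gamma$, and to let $\gamma\to0$.

\emph{Case 1: $K\to\infty$.} Add or remove $\big||A|-K\big|$ arms to turn $A$ into a member of $\M$. We have $\E\big||A|-K\big|\le\sqrt K$. By \eqref{eq:M}, the expected regret against the resulting set is at least $\E[Y]-M\sqrt{KT}$. Finally, $M\sqrt K=C_1\gamma^{-2}\sqrt N=o(\sqrt{KN})$.

\emph{Case 2: $K$ is constant.} We condition on $|A|=K$. In this case the constants in $O(\cdot)$ depend only on $K$ and $\gamma$, and $T$ is sufficiently large given $N$.

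At $q=p$, Eq.~\eqref{eq:M} gives $\sqrt T\nu\le\sqrt\rho/\gamma^2$. Also $\sqrt T\nu$ is Lipschitz in $q$, and $\E(p-q)^2\to0$ as $T\to\infty$. Since exactly $K$ arms are played per round, \eqref{eq:jump} implies
\[
\sum_i\E(p_{t,i}-\rho)^2=O(1/N)\qquad\text{for all }t.
\]
The martingales of different arms have conditionally independent increments. Hence both $\E\sum_ip_{t,i}^2$ and $\E(\sum_ip_{t,i}-K)^2$ are $O(1/N)$. It follows that
\[
\eta_t=\min\Big\{1,\ \sum_jp_{t,j}^2+\max_jp_{t,j}+\Big|\sum_jp_{t,j}-K\Big|\Big\}
\]
satisfies $\E[\eta_t^2]=O(1/N)$.

A sum of independent $\mathrm{Bernoulli}(p_j)$ variables is within total variation distance $\sum_jp_j^2$ of the Poisson law with the same mean \citep{lecam}. Two Poisson laws are within the difference of their means. So, given $\cF_t$ and $A_i$, the law of $\sum_{j\ne i}A_j$ is within $\eta_t$ of $\mathrm{Poisson}(K)$. That law gives the same mass $\pi_K=e^{-K}K^K/K!$ to $K-1$ and to $K$. Thus
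\[
\big|\Pr[\,|A|=K\mid\cF_t,A_i]-\pi_K\big|\le\eta_t .
\]
The $(t,i)$ term of $Y$ is determined by $\cF_t$ and $A_i$. By \eqref{eq:M} and Cauchy--Schwarz,
\[
\big|\E[Y\mathbf 1_{\{|A|=K\}}]-\pi_K\E[Y]\big|\le\frac M{\sqrt T}\sum_t\E\Big[\eta_t\Big(K+\sum_ip_{t,i}\Big)\Big]=O(\sqrt T).
\]
This error is $o(\sqrt{KN})\cdot\sqrt T$, and $\Pr[|A|=K]\to\pi_K$ as $N\to\infty$. Therefore $\E[Y\mid|A|=K]$ has the required coefficient. It is an average of regrets against adversaries with delay $D$, which completes the proof.\qed

\subsection{The cost of a short delay (Theorem~\ref{thm:lower}(c))}\label{app:c}
We extend the adaptive lower bound of \citet{blps}. Fix the players' strategies. Arms outside $[K+1]$ always have loss $1$. Cut time into periods of $D$ rounds. Arms in $[K+1]$ have loss $0$, except that in the last round of a complete period one of them may have loss $1$. This choice is a deterministic function of the actions before the period, so the delay is $D$. We compare with a uniformly random $K$-subset of $[K+1]$.

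Condition on the actions before a period. They determine all feedback so far. The conditioning event is therefore an intersection of $K$ events, each involving the randomness of only one player, and the players' random strings remain independent.

Let $B_k$ be the action that player $k$ would take in the last round of the period if she had no collision earlier in the period. Write $B_k=\bot$ if she would stay quiet or play outside $[K+1]$. The $B_k$ are independent. Either a collision occurs earlier in the period, or they describe the actual actions.

Put $\beta=1/(2(K+1)^2)$, and call a value \emph{likely} for player $k$ if $B_k$ takes it with probability at least $\beta$. Every player has a likely value.

\emph{Case 1: $\bot$ is likely for some player, or some arm is likely for two players.} The adversary leaves all of $[K+1]$ at loss $0$. The players pay at least $\beta^2$ in expectation during the period, and the comparator pays nothing.

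\emph{Case 2: otherwise.} The sets of likely values are $K$ disjoint nonempty subsets of $[K+1]$. Since $2K>K+1$, some player $k$ has a single likely arm $i$, and
\[
\Pr[B_k=i]\ge1-(K+1)\beta=1-\frac1{2(K+1)} .
\]
The adversary gives arm $i$ loss $1$ in the last round. The players pay at least $\Pr[B_k=i]$ in expectation, and the comparator pays $1-1/(K+1)$.

In both cases the period contributes at least $\beta^2$. A final incomplete period contributes a nonnegative amount. Summing over the $\lfloor T/D\rfloor$ complete periods proves the claim.\qed

\end{document}
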